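\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\title{\LARGE\bf Realizable Linear Consensus Functions for Directed Networks of High-Dimensional Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which linear consensus functions can be realized on a given directed graph by a time-invariant linear system without auxiliary states, when the couplings are arbitrary real matrices and the agents carry a sufficiently large even number of instances of the problem. The criterion is necessary and sufficient for every graph and for all scalar or matrix coefficients that sum to the identity. For weighted averages with nonzero coefficients of arbitrary signs, on a strongly connected graph other than a directed cycle, there are exactly two obstructions: the trace of the reduced system matrix, or the trace of its inverse, may vanish identically. Both can be tested in polynomial time for rational coefficients, and both are made explicit for undirected graphs. The proof rests on an inverse eigenvalue theorem for linear matrix pencils evaluated at large matrices.
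\end{abstract}

\section{INTRODUCTION}

Agreement among agents that observe only their neighbors underlies rendezvous, formation control, sensor fusion and decentralized learning. A designer needs to know whether such a network agrees, and also what it agrees on. The latter is described by the consensus function $\chi$, which maps the initial state to the common limit \cite{OM}.

Wang, Shi, Xiao and Wang \cite{W} considered agents with vector states and matrix couplings. They computed $\chi$ from the system matrix. They also showed that a convergent system whose kernel has the dimension of one agent is similar to an average consensus system. A similarity transformation, however, usually destroys the network. This leads to the inverse problem: given the graph and the function $\chi$, is there a system on that graph whose consensus function is $\chi$?

For scalar states and nonnegative couplings, Chen, Belabbas and Ba\c{s}ar \cite{CBB} solved this problem, and they raised the question of functions with negative coefficients. Linear functions can also be computed with additional memory \cite{SH}, or by rescaling the initial data and then averaging. Here, as in \cite{W,CBB}, neither device is allowed. In contrast to the usual theory of matrix-weighted consensus \cite{Tr}, the couplings need not be semidefinite.

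We solve the inverse problem when each agent carries $m$ instances of the data, the couplings may mix the instances, and $m$ is free. Theorem \ref{main} gives a necessary and sufficient condition for every directed graph and every linear function with coefficients summing to the identity. If some $m$ works, then all large even $m$ work. For
\[
\chi(x)=w_1x_1+\cdots+w_nx_n,\qquad x_i\in\R^m,\quad w_i\ne0,\quad \sum_iw_i=1,
\]
the condition is explicit (Theorem \ref{explicit}). For instance, on a connected undirected graph $G$, such a function is realizable for some $m$ except in precisely two cases:
\begin{itemize}
\item $w_i+w_j=0$ on every edge;
\item for every vertex $v$, every component of $G-v$ has total weight $0$ or $1$.
\end{itemize}
On every strongly connected graph other than a directed cycle, almost every $w$ is realizable with $m$ polynomial in $n$. We do not solve the problem for a prescribed $m$, such as $m=1$. Example \ref{bowtie} shows that its answer is different.

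Algebraically, the task is to find a Hurwitz matrix in a linear space of matrices. Related structured stabilization problems are NP-hard \cite{BT}. The theorems of Fisher and Fuller \cite{FF} and Friedland \cite{F} treat diagonal scalings, which correspond to undirected trees, under conditions on principal minors. Helton, Rosenthal and Wang \cite{HRW} treat generic translates of a linear space, where a vanishing trace already appears as an obstruction. Our spaces are not generic, so we work with arbitrary linear pencils evaluated at large matrices. The closest results in that setting are the irreducibility and uniqueness theorems for determinants of pencils \cite{HKV,KV}, and the tracial Nullstellensatz \cite{KS}, which concerns a fixed finite set of trace equations. The new step is to control all eigenvalues at once, although their number grows with $m$ (Theorem \ref{spectra}).

Section 2 reduces the problem to pencils. Section 3 describes the attainable spectra. Section 4 proves the general criterion, and Section 5 makes it explicit for weighted averages. Section 6 concludes. The standard results (A1)--(A5) that we use are stated in the Appendix.

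\section{PRELIMINARIES}

Let $G$ be a directed graph on $\{1,\dots,n\}$, $n\ge2$, without loops or repeated arcs. An arc $(i,j)$ means that agent $i$ observes agent $j$. Fix
\[
F=[F_1,\dots,F_n],\qquad F_i\in\R^{d\times d},\qquad \sum_iF_i=I_d .
\]
Let $x_i\in\R^d\otimes\R^m$, and consider the real system
\begin{equation}\label{sys}
\dot x=Ax,\qquad A_{ij}=0\ \text{ if $i\ne j$ and $(i,j)$ is not an arc}.
\end{equation}
We say that $F$ is {\it realizable on $G$ with multiplicity $m$} if, for some such $A$, every solution satisfies
\[
x_i(t)\longrightarrow\chi(x(0))=\sum_j(F_j\otimes I_m)x_j(0),\qquad i=1,\dots,n .
\]
For $d=1$, the multiplicity is simply the dimension of an agent.

A {\it pencil} of order $\nu$ is a list $M=(M[1],\dots,M[g])$ of complex $\nu\times\nu$ matrices. A {\it tuple} of size $k$ is a list $X=(X_1,\dots,X_g)$ of complex $k\times k$ matrices. We put
\[
M(X)=\sum_lM[l]\otimes X_l .
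\]
For a word $u=l_1\cdots l_t$, we write $M[u]=M[l_1]\cdots M[l_t]$ and $X_u=X_{l_1}\cdots X_{l_t}$. Two pencils are {\it similar} if one change of basis carries the first list to the second. A pencil is {\it irreducible} if its coefficients have no common invariant subspace other than $0$ and $\C^\nu$. A matrix is {\it Hurwitz} if all its eigenvalues have negative real parts.

Let $\mathcal L$ be the space of real $nd\times nd$ matrices $A$ that have the pattern (\ref{sys}) and satisfy $A(\one\otimes I_d)=0$ and $FA=0$. Put $V=\ker F$, so that $\R^{nd}=(\one\otimes\R^d)\oplus V$. Restricting a basis of $\mathcal L$ to $V$ gives a pencil $L$ of order $(n-1)d$. We call it the {\it pencil of $(G,F)$}.

\begin{lemma}\label{reduce}
$F$ is realizable on $G$ with multiplicity $m$ if and only if $L(X)$ is Hurwitz for a real tuple $X$ of size $m$. If $L(X)$ is Hurwitz for a complex tuple of size $k$, then $F$ is realizable with multiplicity $2k$.
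\end{lemma}

\begin{proof}
Realization means that $e^{At}$ tends to the projection $P=(\one\otimes F)\otimes I_m$. This forces $AP=PA=0$. Together with the pattern, these equations say exactly that $A\in\mathcal L\otimes\R^{m\times m}$. For such $A$, we have $e^{At}\to P$ if and only if $A$ is Hurwitz on $\ker P=V\otimes\R^m$.

For the second assertion, replace each complex entry of $X$ by its real $2\times2$ representation. The resulting value of $L$ is similar to $L(X)\oplus\overline{L(X)}$.
\end{proof}

\section{THE STRUCTURE OF ATTAINABLE SPECTRA}

Throughout this section, $M_1,\dots,M_r$ are irreducible pencils of orders $N_1,\dots,N_r$ in the same variables. Put $M=\bigoplus_jM_j$ and $N=\sum_jN_j$. A tuple $X$ is {\it nonsingular} if $M(X)$ is invertible. We assume:
\begin{enumerate}
\item[(H1)] there is a nonsingular tuple of size $1$;
\item[(H2)] $M_i$ is similar to $cM_j$ only if $i=j$ and $c=1$.
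\end{enumerate}

\subsection{Trace Relations}

For $a\in\Z$, let $T_a(k)$ be the space of all $\alpha\in\C^r$ such that
\begin{equation}\label{Ta}
\sum_j\alpha_j\tr\big(M_j(X)^{a-1}M_j(Z)\big)=0
\end{equation}
for all nonsingular $X$ and all $Z$ of size $k$. By (H1), we can append a $1\times1$ block to $X$ and a zero block to $Z$. Hence $T_a(k+1)\subset T_a(k)$. Put $T_a=\bigcap_kT_a(k)$.

For $a\ne0$, differentiation and the choice $Z=X$ show that $\alpha\in T_a$ if and only if
\begin{equation}\label{rel}
\sum_j\alpha_j\tr M_j(X)^a=0\quad\text{for all nonsingular $X$ of all sizes}.
\end{equation}
We call (\ref{rel}) a {\it trace relation of exponent $a$}. For $a=0$, equation (\ref{Ta}) says that $\sum_j\alpha_j\,d\log\det M_j(X)=0$. Our aim is to show that, for suitable large sizes, the eigenvalues satisfy no further equations.

\subsection{Generic Eigenvalues}

The next lemma is a version, with an explicit size, of results in \cite{HKV,KV}. Under (H1) it has a short proof.

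\begin{lemma}\label{irr}
On tuples of size $k\ge2N^2$, the polynomials $f_j(X)=\det(I-M_j(X))$ are irreducible. Moreover, $f_i(X)\equiv f_j(cX)$ only if $i=j$ and $c=1$.
\end{lemma}

\begin{proof}
Let $K$ be a pencil whose coefficients have an invertible linear combination, and let $\mathfrak A$ be the unital algebra that they generate. By extending words one letter at a time, we find a set $\mathcal B$ of words, closed under taking prefixes, such that the $K[u]$, $u\in\mathcal B$, form a basis of $\mathfrak A$. If $k\ge\dim\mathfrak A$, label some of the $k$ indices by $\mathcal B$. Define a tuple by
\[
X_l(u,ul)=1\quad(ul\in\mathcal B),\qquad X_l(u,\emptyset)=y_{u,l}\quad(u\in\mathcal B),
\]
with all other entries zero. The entries of the first kind form a nilpotent matrix, and those of the second kind lie in one column. Therefore
\begin{equation}\label{flower}
\det(I-K(X))=\det\Big(I-\sum_{u,l}y_{u,l}K[u]K[l]\Big).
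\end{equation}
As $y$ varies, the sum on the right runs through all of $\mathfrak A$.

Take $K=M_j$. By (A1), $\mathfrak A$ is a full matrix algebra, so (\ref{flower}) is irreducible in $y$. Suppose that $f_j=f'f''$ with $f'(0)=f''(0)=1$. One factor, say $f''$, then equals $1$ on the above family.

Both factors are invariant under conjugation of $X$, because $GL_k(\C)$ is connected. On diagonal tuples with diagonal entries $x_1,\dots,x_k\in\C^g$, we have $f_j=\prod_p\det(I-M_j(x_p))$. Unique factorization and symmetry give $f''=\prod_ph(x_p)$ there, with $h(0)=1$. Setting $y_{u,l}=0$ for $u\ne\emptyset$ gives a triangular tuple with diagonal $(x,0,\dots,0)$, where $x$ is arbitrary. Its conjugates accumulate at its diagonal part, so $h\equiv1$. Thus $f'=f_j$ on diagonal tuples. By (H1), $f_j$ has its full degree $N_jk$ on these tuples. Hence $f''$ is constant.

For the last assertion, (H1) excludes $c=0$. If $(i,c)\ne(j,1)$, take the family constructed for $K=M_i\oplus cM_j$. By (H2) and (A1), $\mathfrak A$ is the product of two full matrix algebras. On this family, the two polynomials become $\det(I-Z_1)$ and $\det(I-Z_2)$ with independent matrices $Z_1,Z_2$. So they differ.
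\end{proof}

\begin{lemma}\label{generic}
Let $k\ge2N^2$ and $D=Nk$.
\begin{enumerate}
\item[1)] The tuples $x$ of size $k$ for which $M(x)$ has $D$ distinct nonzero eigenvalues form a nonempty Zariski open set $\U$. Each variety
\[
\U_j=\{(x,\lambda):x\in\U,\ \det(\lambda I-M_j(x))=0\}
\]
is irreducible.
\item[2)] The ratio of two different local eigenvalue branches on $\U$ is nonconstant.
\item[3)] $T_a(k)=0$ for all large $|a|$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The polynomials $\det(\lambda I-M_j(x))$ are the homogenizations of the $f_j$. They are irreducible, distinct and monic in $\lambda$, and none equals $\lambda$. Hence their product has nonzero discriminant and nonzero constant term.

2) Suppose that $\lambda(x)=c\lambda'(x)$ locally, where $\lambda$ belongs to $M_i$ and $\lambda'$ to $M_j$. The points $X=x/\lambda(x)$ fill an open piece of the hypersurface $f_i=0$, and $f_j(cX)=0$ there. Lemma \ref{irr} gives $c=1$, so the branches coincide.

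3) By 2), we can choose $y_1,\dots,y_r\in\U$ such that the $D^r$ products $\mu_1\cdots\mu_r$, where $\mu_i$ is an eigenvalue of $M(y_i)$, have distinct moduli. The determinant of the matrix $[\tr M_j(y_i)^a]_{i,j}$ is a nonempty signed sum of $a$th powers of distinct products of this kind. It is therefore nonzero for large $|a|$.
\end{proof}

In particular, $\bigoplus_aT_a(k)$ has finite dimension for $k\ge2N^2$. Since it decreases with $k$, it equals $\bigoplus_aT_a$ for all large $k$.

\subsection{The Rank of the Eigenvalue Map}

We now couple many generic blocks weakly. A linear dependence among the resulting eigenvalue displacements turns out to have coefficients that depend only on the eigenvalues themselves. It therefore comes from the spaces $T_a(k)$.

\begin{lemma}\label{rank}
Let $k\ge2N^2$, $D=Nk$ and $s\ge4D^3$. There is a tuple $X$ of size $sk$ at which the $sD$ eigenvalues of $M(X)$ are distinct and nonzero, and at which their Jacobian with respect to $X$ has rank at least
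\[
sD-\sum_a\dim T_a(k).
\]
\end{lemma}

\begin{proof}
By the spectrum of $x\in\U$ we mean that of $M(x)$. An eigenvalue has {\it type} $j$ if it belongs to $M_j(x)$. Let $P(x,\lambda)$ be its spectral projection. Fix $E\in\U$ and put
\[
\omega(x,\lambda;y,\mu)=\tr\big(P(x,\lambda)M(E)P(y,\mu)M(E)\big).
\]
This function is symmetric in the two pairs, and it is unchanged when either pair is multiplied by a nonzero scalar.

{\it Step 1: the linear equations.} Let $x_1,\dots,x_s\in\U$ have pairwise disjoint spectra. Let $X_\varepsilon$ have diagonal blocks $x_p$, blocks $\varepsilon E$ below the diagonal, and zero blocks above it. Its spectrum does not depend on $\varepsilon$.

Varying the $p$th diagonal block in the direction $Z$ moves only the eigenvalues $\lambda$ of $x_p$, with velocities $\tr(P(x_p,\lambda)M(Z))$. Now vary the block $(p,q)$, $p<q$, in the direction $E$. By (A4), an eigenvalue $\lambda$ of $x_p$ has velocity
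\[
\varepsilon\sum_\mu\frac{\omega(x_p,\lambda;x_q,\mu)}{\lambda-\mu}+O(\varepsilon^2),
\]
where $\mu$ runs through the spectrum of $x_q$. The symmetric formula holds for the eigenvalues of $x_q$, and all other velocities are $O(\varepsilon^2)$.

Divide the Jacobian columns of the second kind by $\varepsilon$, and let $\varepsilon\to0$. For small $\varepsilon\ne0$, the corank is then at most the dimension of the space of arrays $c(x,\lambda)$, $x\in\{x_1,\dots,x_s\}$, that satisfy
\begin{align}
\sum_\lambda c(x,\lambda)\tr\big(P(x,\lambda)M(Z)\big)&=0\quad\text{for all $Z$},\label{one}\\
\sum_{\lambda,\mu}\frac{c(x,\lambda)-c(y,\mu)}{\lambda-\mu}\,\omega(x,\lambda;y,\mu)&=0\label{two}
\end{align}
for all chosen points $x$ and all pairs of distinct chosen points $x,y$. We call such arrays {\it solutions}.

{\it Step 2: a uniqueness property.} Call $(x,y)\in\U^2$ {\it good} if the $D^2$ ratios $\lambda/\mu$ are distinct and $\omega(x,\lambda;y,\mu)\ne0$ whenever $\lambda,\mu$ have the same type. The first condition holds generically by Lemma \ref{generic}. So does the second, because $\U_j\times\U_j$ is irreducible and $\omega(E,\lambda;E,\lambda)=\lambda^2$. Thus the good pairs contain a nonempty Zariski open set.

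Let $(x,y)$ be good. Suppose that $c$ vanishes over $D^2$ distinct multiples $ty$, and that (\ref{two}) holds for the corresponding pairs $(x,ty)$. Then the rational function
\[
t\longmapsto\sum_{\lambda,\mu}\frac{c(x,\lambda)\,\omega(x,\lambda;y,\mu)}{\lambda-t\mu}
\]
has $D^2$ zeros, while its numerator has smaller degree. Hence all its residues vanish, and $c(x,\cdot)=0$.

{\it Step 3: choice of the points.} In each choice below we keep the spectra pairwise disjoint, which excludes only proper algebraic subsets. Fix a good pair $(x_0,y_0)$. Start with a set $B$ of $D^2$ multiples of $y_0$ whose spectra avoid that of $x_0$. Write $b\in\C^{D^3}$ for the values of $c$ over $B$.

For another point $x$, write $c(x,\lambda)=\sum_{l=0}^{D-1}c_l\lambda^l$. Equations (\ref{two}) with $y\in B$ form a linear system for the $c_l$, with right side linear in $b$. Its coefficients are rational in $x$, since
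\[
\sum_\lambda\frac{\lambda^lP(x,\lambda)}{\lambda-\mu}=M(x)^l(M(x)-\mu I)^{-1}.
\]
By Step 2, this system has full column rank at $x_0$. Cramer's rule therefore gives a Zariski open neighborhood $\U'\subset\U$ of $x_0$ on which the system implies
\[
c(x,\lambda)=\phi_b(x,\lambda).
\]
Here $\phi_b$ is linear in $b$, and it is a polynomial in $\lambda$ whose coefficients are regular on $\U'$.

All further points are chosen in $\U'$, so a solution is determined by $b$. First add $D^2$ multiples of $x_0$. If $\phi_b=0$, the solution vanishes over these points, and hence over $B$ by Step 2. Thus the map $c\mapsto\phi_b$ is injective on solutions.

Suppose that, for some solution, $\phi_b$ fails to satisfy (\ref{one}) identically on $\U'$, or (\ref{two}) identically on pairs in $\U'$ with disjoint spectra. Failure is an open condition, so we can add one or two points at which it occurs. This lowers the dimension of the solution space. The process stops after at most $D^3$ steps, having used at most $2D^2+2D^3\le s$ points. Add further points until there are exactly $s$. Now, for every solution, $\phi_b$ satisfies (\ref{one}) and (\ref{two}) identically.

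{\it Step 4: identification of the solutions.} Let $\phi$ be such a function. Fix $y\in\U'$ such that $(x,y)$ is good for generic $x$. Only finitely many multiples of $y$ lie outside $\U'$. So, for generic $x$, all the points $(\lambda/\mu)y$ lie in $\U'$.

Equation (\ref{two}) for $(x,ty)$ is an identity in $t$. If $\lambda,\mu$ have the same type, its residue at $t=\lambda/\mu$ gives
\[
\phi(x,\lambda)=\phi\big((\lambda/\mu)y,\lambda\big).
\]
Fixing one $\mu$ of each type, we conclude that $\phi(x,\lambda)=\rho_j(\lambda)$ on eigenvalues of type $j$, where $\rho_j$ is a rational function of one variable.

For any $x\in\U'$, equation (\ref{one}) at $tx$ with $Z=x$ reads
\[
\sum_j\ \sum_{\lambda\text{ of type }j}\lambda\,\rho_j(t\lambda)=0 .
\]
By Lemma \ref{generic}, we can choose $x$ so that no ratio of two different eigenvalues is a ratio of two nonzero poles of the functions $\rho_j$. A nonzero pole could not cancel in this sum. Thus the $\rho_j$ are Laurent polynomials, say $\rho_j(\lambda)=\sum_a\alpha_{a,j}\lambda^{a-1}$. Separating the powers of $t$ in (\ref{one}) at $tx$ gives $\alpha_a\in T_a(k)$. Hence the solution space embeds in $\bigoplus_aT_a(k)$.
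\end{proof}

\subsection{An Inverse Eigenvalue Theorem}

Fix $k\ge2N^2$ such that $T_a(k)=T_a$ for all $a$. Choose an integer $a_0\ge0$ with $T_a=0$ for $|a|>a_0$.

Factor the polynomials $\det M_j(X)$, for $X$ of size $k$, into irreducibles. The logarithmic differentials of nonproportional irreducibles are linearly independent, so $T_0$ is the null space of an integer matrix. Choose a basis $\mathcal H$ of the lattice $T_0\cap\Z^r$. For $\beta\in\mathcal H$, the product $\prod_j(\det M_j(X))^{\beta_j}$ is constant on the nonsingular tuples of each size. Call its value at size $k$ $\kappa_\beta$. Taking direct sums shows that its value at size $sk$ is $\kappa_\beta^s$.

For a monic polynomial $q$ with $q(0)\ne0$, let $p_a(q)$ be the sum of the $a$th powers of its roots, and let $\delta(q)$ be their product. Let $W_s$ be the set of lists $(q_1,\dots,q_r)$ of such polynomials, with $\deg q_j=N_jsk$, that satisfy
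\begin{equation}\label{Ws}
\sum_j\alpha_jp_a(q_j)=0\quad(a\ne0,\ \alpha\in T_a),\qquad
\prod_j\delta(q_j)^{\beta_j}=\kappa_\beta^s\quad(\beta\in\mathcal H).
\end{equation}

\begin{theorem}\label{spectra}
Assume (H1) and (H2), and let $k,a_0$ be as above. If $s\ge4(Nk)^3$ and $sk>2a_0$, then the lists of characteristic polynomials of $M_1(X),\dots,M_r(X)$, for nonsingular $X$ of size $sk$, form a dense subset of $W_s$.
\end{theorem}

\begin{proof}
These lists lie in $W_s$ by definition. Apply Newton's identities to $q_j$ and to its reciprocal polynomial. Since $\deg q_j>2a_0$, the quantities $p_a(q_j)$ for $0<|a|\le a_0$, the product $\delta(q_j)$, and the remaining middle coefficients of $q_j$ form a global coordinate system.

In these coordinates, the first equations in (\ref{Ws}) are linear. The others define a translate of a subtorus, because $\mathcal H$ extends to a basis of $\Z^r$. Hence $W_s$ is irreducible, of dimension $sNk-\sum_a\dim T_a$. By Lemma \ref{rank}, the map from tuples to $W_s$ has this rank at some point. The result follows from (A2).
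\end{proof}

\section{REALIZATION OF GENERAL CONSENSUS FUNCTIONS}

We first determine when the equations (\ref{Ws}) can be solved with roots in prescribed sectors. A {\it sector} means an intersection of finitely many, and at least one, open half-planes whose boundaries pass through $0$.

\begin{lemma}\label{sector}
In the setting of Theorem \ref{spectra}, let $\Omega_1,\dots,\Omega_r$ be nonempty sectors. Suppose that no $a\ne0$ and $0\ne\alpha\in T_a$ satisfy
\begin{equation}\label{positive}
\re(\alpha_j\lambda^a)\ge0\qquad\text{for all $j$ and all $\lambda\in\Omega_j$}.
\end{equation}
Then, for all large $s$, there is a tuple $X$ of size $sk$ such that the spectrum of each $M_j(X)$ lies in $\Omega_j$.
\end{lemma}

\begin{proof}
Let $\Omega=\prod_j\Omega_j^{N_jk}$, with coordinates $\lambda_{ji}$, and fix branches of the logarithm. Define a holomorphic map $\psi:\Omega\to\C^{e'}\times\C^e$ as follows. Its first $e'$ components are $\sum_{j,i}\alpha_j\lambda_{ji}^a$, where $\alpha$ runs through a basis of each $T_a$, $a\ne0$. Its last $e$ components are
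\[
\sum_{j,i}\beta_j\log\lambda_{ji}-\log\kappa_\beta,\qquad\beta\in\mathcal H .
\]
Let $\Sigma_s$ be the set of sums of $s$ values of $\psi$. If $\Sigma_s$ meets $\{0\}\times(2\pi\mathrm i\Z)^e$, then $W_s$ has a point whose roots lie in the required sectors. Such points form an open subset of $W_s$, so Theorem \ref{spectra} finishes the proof. We may assume that $e+e'>0$.

No nontrivial linear combination of the components of $\psi$ is constant. Hence the convex hull of $\Sigma_1$ has nonempty interior. We claim that this interior contains a point $z\in\{0\}\times\mathrm i\R^e$. Otherwise, separation gives $\alpha_a\in T_a$ for $a\ne0$ and a real $\beta\in T_0$, not all zero, such that $\sum_{j,i}h_j(\lambda_{ji})$ is bounded below on $\Omega$, where
\[
h_j(\lambda)=\re\sum_{a\ne0}\alpha_{a,j}\lambda^a+\beta_j\log|\lambda| .
\]
The coordinates vary independently, so each $h_j$ is bounded below on $\Omega_j$. If $\alpha_a\ne0$ for some $a>0$, take the largest such $a$ and let $\lambda\to\infty$ along rays. This gives (\ref{positive}). If $\alpha_a\ne0$ for some $a<0$, take the smallest such $a$ and let $\lambda\to0$, with the same result. If all $\alpha_a$ vanish, boundedness below forces $\beta=0$. This proves the claim.

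The images of the derivatives of $\psi$ span the target space. Hence the sum map on some power of $\Omega$ is a submersion at some point, and some $\Sigma_s$ contains a ball. By adding such balls, we obtain balls of arbitrarily large radius.

Choose $v_1,\dots,v_h\in\Sigma_1$ whose convex hull $K$ contains $z$ in its interior, and put $R_1=\sum_i|v_i|$. By rounding coefficients, every point of $tK$, for a positive integer $t$, lies within $R_1$ of $\Sigma_t$. Put $R=2\pi(e+1)$, and choose $s_1$ such that $\Sigma_{s_1}$ contains a closed ball of radius $R+R_1$, with center $z_1$. For large $s$, we have $sz-z_1\in(s-s_1)K$. Then $\Sigma_s$ contains the ball of radius $R$ about $sz$, and this ball meets $\{0\}\times(2\pi\mathrm i\Z)^e$.
\end{proof}

Now let $L$ be the pencil of an arbitrary pair $(G,F)$. Suppose that $L(X)$ is invertible for some tuple. Bring $L$ to block triangular form over $\C$, with irreducible diagonal blocks. Choose pencils $M_1,\dots,M_r$ among these blocks so that each block is similar to a scalar multiple of exactly one $M_j$. Put
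\begin{align*}
\Gamma_j&=\{c\in\C:cM_j\text{ is similar to a diagonal block}\},\\
\Omega_j&=\{\lambda\in\C:\re(c\lambda)<0\text{ for all }c\in\Gamma_j\}.
\end{align*}
If $cM_j$ is similar to $M_j$, comparison of determinants shows that $c$ is a root of unity of bounded order. Thus $\Gamma_j$ is finite, and $\Omega_j$ is a sector, possibly empty. The matrix $L(X)$ is Hurwitz exactly when the spectrum of every $M_j(X)$ lies in $\Omega_j$. Trace relations are defined by (\ref{rel}), as before.

\begin{theorem}\label{main}
Let $G$ be any directed graph, and let $\sum_iF_i=I_d$. Then $F$ is realizable on $G$ with some multiplicity if and only if
\begin{enumerate}
\item[1)] $L(X)$ is invertible for some tuple $X$;
\item[2)] every $\Omega_j$ is nonempty;
\item[3)] no trace relation with $a\ne0$ and $\alpha\ne0$ satisfies (\ref{positive}).
\end{enumerate}
In that case, $F$ is realizable with every sufficiently large even multiplicity.
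\end{theorem}

\begin{proof}
{\it Necessity.} If $L(X)$ is Hurwitz, then 1) and 2) hold. Suppose that (\ref{positive}) holds with $\alpha\ne0$. By the open mapping theorem, the inequality is strict whenever $\alpha_j\ne0$. Thus $\re\sum_j\alpha_j\tr M_j(X)^a>0$, and $\alpha$ is not a trace relation.

{\it Sufficiency.} If $cM_j$ were similar to $M_j$ with $c\ne1$, then $\Gamma_j$ would contain all powers of a nontrivial root of unity. These powers sum to zero, so $\Omega_j$ would be empty. Thus (H2) holds.

To obtain (H1), fix $h\ge(n-1)d$. Replace $M_j$ by the pencil $\widehat M_j$ whose coefficients are $M_j[l]\otimes E_{pq}$, where $E_{pq}$ are the matrix units of order $h$. Evaluating $\widehat M_j$ at size $k$ is the same as evaluating $M_j$ at size $hk$. So 1) and (A3) give (H1) for the new pencils. The other hypotheses are preserved:
\begin{itemize}
\item The $M_j[u]$, for nonempty words $u$, span a nonzero ideal of a full matrix algebra, hence the whole algebra. Every $M_j[u]\otimes E_{pq}$ is a product of new coefficients. So $\widehat M_j$ is irreducible.
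\item If $\widehat M_i$ is similar to $c\widehat M_j$, the coefficients with $p=q=1$ show that $M_i\oplus0$ is similar to $cM_j\oplus0$. By the Jordan--H\"older theorem, $M_i$ is similar to $cM_j$. So (H2) persists.
\item Replacing $X$ by $X\otimes I_h$ multiplies all traces by $h$. So the trace relations are unchanged.
\end{itemize}

Lemma \ref{sector} now gives a Hurwitz value of $L$ at size $hks$, for every $k$ large in terms of $h$ and every $s$ large in terms of $h,k$. The sizes that admit a Hurwitz value are closed under addition. No prime divides all of them, so they include all large integers. Lemma \ref{reduce} completes the proof.
\end{proof}

\begin{remark}
If $\alpha_j\ne0$, inequality (\ref{positive}) requires $|a|\le\pi/\theta_j$, where $\theta_j$ is the opening angle of $\Omega_j$. So condition 3) involves an explicit finite set of exponents. The proof also uses nothing special about networks. It characterizes, for any real linear space $\mathcal L$ of square matrices, when some $\mathcal L\otimes\R^{m\times m}$ contains a Hurwitz matrix.
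\end{remark}

\begin{corollary}\label{twotraces}
If $L$ is irreducible, then $F$ is realizable with some multiplicity if and only if some coefficient of $L$ has nonzero trace and some invertible $L(X)$ satisfies $\tr L(X)^{-1}\ne0$.
\end{corollary}

\begin{proof}
A Hurwitz matrix and its inverse have nonzero traces. Conversely, a coefficient with nonzero trace forces $\Gamma_1=\{1\}$. So $\Omega_1$ is a half-plane, and only the exponents $a=\pm1$ can occur in (\ref{positive}).
\end{proof}

\section{WEIGHTED AVERAGE CONSENSUS PROBLEM}

Let $d=1$ and $F=w^T$, where $\sum_iw_i=1$ and every $w_i$ is nonzero. Put $Y=\diag(w)$. The block $(e^{At})_{ij}$ vanishes unless $G$ has a path from $i$ to $j$. Hence realizability requires $G$ to be strongly connected, and we assume this from now on.

For a directed cycle $\gamma$, write $i^+$ and $i^-$ for the successor and predecessor of $i$ on $\gamma$. Define
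\[
(A_\gamma x)_i=\begin{cases}(x_{i^+}-x_i)/w_i,&i\in\gamma,\\0,&i\notin\gamma.\end{cases}
\]
A matrix $A$ with the pattern of $G$ lies in $\mathcal L$ exactly when $YA$ has zero row and column sums. By (A5), the $A_\gamma$ span $\mathcal L$.

Choose one cycle through each arc, and let $A_0$ be the sum of the corresponding $A_\gamma$. The matrix $C_0=YA_0$ does not depend on $w$, and $-(C_0+C_0^T)$ is the Laplacian of a connected graph. So $\ker A_0=\R\one$, and $A_0$ is invertible on $V$.

\subsection{Irreducibility of the Pencil}

\begin{lemma}\label{graph}
If $G$ is not a directed cycle, then $L$ is irreducible.
\end{lemma}

\begin{proof}
Put $r_{ij}=e_i/w_i-e_j/w_j$, and call it an {\it arc vector} if $(i,j)$ is an arc. For $j\in\gamma$, we have $A_\gamma e_j=r_{j^-j}$. We use two facts about subspaces invariant under $A_\gamma$.

(a) If such a subspace contains the vector of one arc of $\gamma$, it contains those of all arcs of $\gamma$. To see this, apply $A_\gamma$ to $e_{j^-}=w_{j^-}(A_\gamma+w_j^{-1}I)e_j$.

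(b) If such a subspace is nonzero and supported on $\gamma$, then no coordinate of $\gamma$ vanishes identically on it. This follows from $x_{i^+}=x_i+w_i(A_\gamma x)_i$.

Let $U\ne0$ be a complex subspace of $\ker w^T$ that is invariant under all $A_\gamma$.

{\it Case 1: $U$ contains an arc vector.} By (a), there is a vertex set $H$ with $|H|\ge2$ that induces a strongly connected subgraph and has $r_{ij}\in U$ for all $i,j\in H$. Take $H$ maximal. If it is not the whole vertex set, take a path that leaves $H$ and returns to it, and close this path inside $H$ to a cycle $\gamma$. Either $\gamma$ has an arc in $H$, or $\gamma\cap H=\{v\}$. In the second case, $A_\gamma r_{vu}=r_{v^-v}/w_v$ for $u\in H\setminus\{v\}$. In both cases, (a) allows us to enlarge $H$. So $U$ contains every $r_{ij}$, and $U=\ker w^T$.

{\it Case 2: $U$ contains no arc vector.} We derive a contradiction. Call $\gamma$ {\it active} if $U_\gamma=A_\gamma U$ is nonzero. An active cycle exists, since $U$ contains a nonconstant vector. An {\it ear} of $\gamma$ is a directed path from $q\in\gamma$ to $p\in\gamma$, possibly with $p=q$, that has no arc or interior vertex on $\gamma$. Every cycle has an ear, because $G$ is strongly connected and is not a cycle.

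Let $\gamma$ be active, and take any ear. Together with the path $P$ of $\gamma$ from $p$ to $q$, the ear forms a cycle $\gamma'$. If $p=q$, use (b) to choose $x\in U_\gamma$ with $x_p=1$. Then $A_{\gamma'}x$ is an arc vector. Hence $p\ne q$. Since $(A_{\gamma'}x)_p=(A_\gamma x)_p$ for all $x$, the cycle $\gamma'$ is also active, and the two cycles play symmetric roles. Let $u\ne u'$ be the predecessors of $p$ on $\gamma$ and $\gamma'$. At least one of them lies outside $P$.

We claim that no nonzero $x\in U$ is supported on $P$. If $x_p=0$, applying $A_\gamma$ keeps the support in $P$ and moves the first nonzero coordinate one step toward $p$. So we may assume that $x_p=1$. Then $(A_\gamma-A_{\gamma'})x=r_{uu'}$. If, say, $u\notin P$, then $A_{\gamma'}r_{uu'}$ is a nonzero multiple of an arc vector. This proves the claim. As both cycles are active, it follows that $u,u'\notin P$.

For $x\in U_\gamma$, the vector $x'=A_{\gamma'}x$ is supported on $P\cup\{u'\}$, and
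\begin{equation}\label{ear}
x'_i=(A_\gamma x)_i\quad(i\in P\setminus\{q\}),\qquad x'_q=-x_q/w_q,\qquad x'_{u'}=x_p/w_{u'} .
\end{equation}
If $x_p=0$, the claim gives $x'=0$, and so $(A_\gamma x)_p=0$. Thus $\{x\in U_\gamma:x_p=0\}$ is invariant under $A_\gamma$, and it is zero by (b).

Therefore $U_\gamma$ is spanned by one eigenvector $x$, with $x_p=1$ and eigenvalue $\lambda$. It satisfies $x_{i^+}=(1+\lambda w_i)x_i$, and it has no zero coordinate on $\gamma$. Likewise, $x'$ spans $U_{\gamma'}$, has an eigenvalue $\mu$ for $A_{\gamma'}$, and has no zero coordinate on $\gamma'$. So $\gamma'$ has vertex set $P\cup\{u'\}$. By symmetry, $\gamma$ has vertex set $P\cup\{u\}$.

If $\lambda=\mu$, then $x'=\lambda x$ on all of $P$. Equation (\ref{ear}) then gives $1+\lambda w_q=0$, and so $x_u=0$, which is impossible. Hence $\lambda\ne\mu$. If $p^+\ne q$, comparing the coordinates at $p$ and $p^+$ would give $\lambda=\mu$. So $P$ is a single arc. The equation for $x'_q$ becomes
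\[
1+\lambda(w_p+w_q)+\lambda\mu w_pw_q=0,
\]
and the same equation holds with $\lambda,\mu$ exchanged. Thus $w_q=-w_p$ and $\lambda\mu w_p^2=1$. With $t=\lambda w_p$, the equations $w^Tx=w^Tx'=0$ give
\[
w_u=\frac{w_pt}{1-t^2},\qquad w_{u'}=\frac{w_pt^{-1}}{1-t^{-2}}=-w_u .
\]

The set $\{p,q,u,u'\}$ therefore has total weight zero, and it is not the whole vertex set. Some arc leads from it to a new vertex $z$. By symmetry, assume that this arc starts on $\gamma$. It begins an ear of $\gamma$, and the preceding analysis applies to this ear. So $z$ forms a directed triangle with one arc of $\gamma$. If that arc is $(p,q)$, the ear is also an ear of $\gamma'$. Then $w_z=-w_u$ and $w_z=-w_{u'}=w_u$, which is impossible. Otherwise, the triangle meets the active cycle $\gamma'$ in a single vertex, a case already excluded.
\end{proof}

\subsection{The Two Obstructions}

\begin{theorem}\label{explicit}
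Let $G$ be strongly connected, and let $w$ have nonzero entries with sum $1$.
\begin{enumerate}
\item[1)] If $G$ is a directed cycle, then for every $m$, $w$ is realizable with multiplicity $m$ if and only if the roots of $\big(\prod_i(1+w_iz)-1\big)/z$ lie all in the open left half-plane or all in the open right half-plane.
\item[2)] Otherwise, $w$ is realizable with some multiplicity if and only if both of the following hold:
\begin{enumerate}
\item[(C1)] $\sum_{i\in\gamma}1/w_i\ne0$ for some directed cycle $\gamma$;
\item[(C2)] $\tr L(X)^{-1}\ne0$ for some tuple $X$ with $L(X)$ invertible.
\end{enumerate}
In that case, $w$ is realizable with every sufficiently large even multiplicity.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The admissible systems are $A_\gamma\otimes X$, and the stated roots are the eigenvalues $\lambda$ of $A_\gamma$ on $V$. Suppose that $L(X)$ is Hurwitz, and let $\mu$ be an eigenvalue of $X$. Then $\re(\lambda\mu)<0$ and $\re(\bar\lambda\mu)<0$, so $\re\lambda\,\re\mu<0$ for every $\lambda$. Conversely, take $X=\pm I$.

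2) We have $\tr A_\gamma=-\sum_{i\in\gamma}1/w_i$. Apply Lemma \ref{graph}, Corollary \ref{twotraces} and Theorem \ref{main}.
\end{proof}

\subsection{A Method to Decide Realizability}

Although (C2) refers to tuples of all sizes, it can be checked with matrices of order $2(n-1)$.

\begin{method}\label{meth}
Let $G$ be strongly connected.
\begin{enumerate}
\item If $G$ is a directed cycle, decide part 1) of Theorem \ref{explicit} by the Routh--Hurwitz test and stop.
\item Compute the coefficients $L[l]$. Condition (C1) holds if and only if one of them has nonzero trace.
\item Put $S=(A_0|_V)^{-1}$ and $B_l=SL[l]$. Compute the span of all nonempty products of the matrices
\[
\widehat B_l=\begin{bmatrix}B_l&SB_l\\0&B_l\end{bmatrix}.
\]
Condition (C2) holds if and only if the trace of the upper right block is not identically zero on this span.
\end{enumerate}
\end{method}

\begin{theorem}
For rational $w$ with nonzero entries, Method \ref{meth} decides realizability with some multiplicity in polynomial time.
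\end{theorem}

\begin{proof}
Only step 3 needs justification. The rational function $\tr L(X)^{-1}$ vanishes identically if and only if its Taylor series
\[
\tr\big(S^{-1}\otimes I-L(Z)\big)^{-1}=\sum_u\tr(SB_u)\tr Z_u
\]
does. For a word $u$ of length $t\ge1$, let $\theta(u)$ be the sum of $\tr(SB_{u'})$ over the $t$ cyclic shifts $u'$ of $u$. This is the trace of the upper right block of $\widehat B_u$.

The part of degree $t$ of the series is $t^{-1}\sum_{|u|=t}\theta(u)\tr Z_u$. Also, $\tr S$ is a linear combination of the $\theta(l)$, since $I$ is a linear combination of the $B_l$. So $\theta\equiv0$ makes the series vanish. Conversely, given $u=l_1\cdots l_t$, put $Z_l=\sum_{i:l_i=l}E_{i,i+1}$, with indices modulo $t$. The part of degree $t$ then equals $\theta(u)$.

The span is computed by multiplying basis words by generators until it stops growing. There are at most $4(n-1)^2$ basis words, each of at most that length. Hence all numbers involved have polynomial bit length.
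\end{proof}

\subsection{The Case of Undirected Graphs}

We first derive a formula for the second trace. Let $A\in\mathcal L\otimes\C^{m\times m}$ correspond to an invertible $L(X)$. The matrix $C=(Y\otimes I)A$ is then invertible on the block vectors with zero sum. Let $C^+$ be its inverse there, extended by zero on constant block vectors. Put $\Pi=I-\one w^T$ and
\[
Q=Y\Pi=\sum_{i<j}w_iw_j(e_i-e_j)(e_i-e_j)^T .
\]
Suppressing the factors $\otimes I$, the matrix $\Pi C^+Q$ inverts $A$ on $V\otimes\C^m$ and annihilates constants. Since $Q\Pi=Q$, we obtain
\begin{equation}\label{inverse}
\tr L(X)^{-a}=\tr(C^+Q)^a,\qquad a\ge1 .
\end{equation}
In particular, $\tr L(X)^{-1}=\sum_{i<j}w_iw_jR_{ij}$, where
\[
R_{ij}=\tr\big((e_i-e_j)^TC^+(e_i-e_j)\big).
\]

Let $B$ run through the biconnected components, including bridges, of the underlying undirected graph. Let $\pi_B(i)$ be the vertex of $B$ nearest to $i$, and let $W_u^B$ be the total weight of $\pi_B^{-1}(u)$. Restriction identifies $\C^n/\C\one$ with $\bigoplus_B\C^B/\C\one$. Every cycle lies in one component, so the bilinear form $C$ is a direct sum in this decomposition. Hence $R_{ij}=\sum_BR^B_{\pi_B(i)\pi_B(j)}$, where $R^B$ is computed within $B$. Consequently,
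\begin{equation}\label{series}
\tr L(X)^{-1}=\sum_B\ \sum_{u,v\in B,\ u<v}W_u^BW_v^BR^B_{uv}.
\end{equation}

We regard an undirected edge as a pair of opposite arcs. The couplings are not required to be symmetric.

\begin{corollary}\label{undirected}
Let $G$ be connected and undirected, and let $w$ have nonzero entries with sum $1$. Then $w$ is realizable with no multiplicity if either
\begin{enumerate}
\item[1)] $w_i+w_j=0$ on every edge, or
\item[2)] for every vertex $v$, every component of $G-v$ has total weight $0$ or $1$.
\end{enumerate}
In all other cases, $w$ is realizable with every sufficiently large even multiplicity.
\end{corollary}

\begin{proof}
For $n=2$, neither exception occurs, and part 1) of Theorem \ref{explicit} applies. Let $n\ge3$. Edges are cycles of length two, and under 1) the weights alternate along every cycle. So 1) is equivalent to the failure of (C1).

Suppose that 2) holds. The complement of $\pi_B^{-1}(u)$ is a component of $G-u$. So the $W_u^B$, $u\in B$, are zeros and ones with sum $1$. Every term of (\ref{series}) vanishes, and (C2) fails.

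Conversely, suppose that a component $H$ of some $G-v$ has weight $W\notin\{0,1\}$. Both $H$ and its complement are connected. Choose a spanning tree with exactly one edge $e$ between them, and give the tree edges $f$ symmetric scalar weights $c_f>0$ in $C$. Formula (\ref{series}) for this tree is linear in the $1/c_f$, and the coefficient of $1/c_e$ is $-W(1-W)\ne0$. Thus (C2) holds.
\end{proof}

\subsection{Generic Functions and Their Spectra}

The next result is a counterpart, on a fixed network, of the similarity results of \cite{W}.

\begin{theorem}\label{almost}
Let $G$ be strongly connected and not a directed cycle.
\begin{enumerate}
\item[1)] For every $d$, almost every $F$ with $\sum_iF_i=I_d$ is realizable with all sufficiently large even multiplicities.
\item[2)] Let $K=64(n-1)^{11}$. For almost every $w$, there is a dense set of lists $\Lambda$ of $(n-1)K$ numbers in the open left half-plane such that $w$ is realized, with multiplicity $2K$, by a system whose nonzero eigenvalues are $\Lambda$ and $\overline\Lambda$.
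\end{enumerate}
\end{theorem}

\begin{proof}
1) For invertible $F_i$, the space $\mathcal L$ is obtained from a fixed space by left multiplication with $\diag(F_i)^{-1}$. Identify $V$ with the quotient by the constants. The coefficients of $L$ then depend rationally on $F$. By (A1), irreducibility is a Zariski open condition. So is the condition that $\diag(F_i)^{-1}(C_0\otimes I_d)$ and its inverse on $V$ have nonzero traces.

These conditions hold at $F_i=I_d/n$. There, irreducibility follows from Lemma \ref{graph} and the argument for $\widehat M_j$ in Theorem \ref{main}, and $nC_0\otimes I_d$ is Hurwitz on $V$. Corollary \ref{twotraces} applies.

2) We show that, for each $a\ne0$, the rational function $w\mapsto\tr(A_0|_V)^a$ is not identically zero. For $a>0$, it has a pole along $w_1=0$, with leading term $((C_0)_{11}/w_1)^a$. For $a<0$, formula (\ref{inverse}) extends it to a polynomial in $w$. At $w=(e_1+e_2)/2$, this polynomial equals $(b^TC_0^+b/4)^{|a|}$, where $b=e_1-e_2$. With $z=C_0^+b$, we have $b^TC_0^+b=z^TC_0z<0$.

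Thus, for almost every $w$, the irreducible pencil $L$ has $T_a(1)=0$ for all $a\ne0$. Also $T_0(1)=0$, since $\det L$ is nonconstant. Assumption (H1) holds because of $A_0$, and (H2) holds because $\tr A_0\ne0$. Apply Theorem \ref{spectra} with $N=n-1$, $k=2N^2$ and $s=32N^9$, and pass to real tuples as in Lemma \ref{reduce}.
\end{proof}

\subsection{Examples}

\begin{example}
Let $G$ be the undirected star with center $4$, and let
\[
\chi(x)=x_1+x_2+x_3-2x_4 .
\]
Condition (C1) holds, but the second exception of Corollary \ref{undirected} applies. No choice of matrix couplings, in any dimension, realizes $\chi$. By Theorem \ref{almost}, almost every nearby weighted average is realizable.
\end{example}

\begin{example}\label{bowtie}
Let $G$ consist of the directed triangles $(1,2,3)$ and $(1,4,5)$, and let
\[
w=\left(-1,\tfrac12,\tfrac12,\tfrac12,\tfrac12\right).
\]
The reciprocals of the weights on each triangle sum to $3$. With unit scalar gains, $R^B_{uv}=-1$ for any two vertices of a triangle, and (\ref{series}) gives $\tr L(X)^{-1}=-1/2$. So $w$ is realizable for all large even $m$.

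Now let $X_1,X_2$ be arbitrary real gain matrices of the two triangles. Add all block rows of $zY\otimes I-C$ to the first block row, and do the same for the columns. Taking the coefficient of $z^m$ in the determinant gives
\[
\det(-L(X))=\frac{(\det X_1\det X_2)^2}{(w_1w_2w_3w_4w_5)^m}.
\]
For odd $m$, this is nonpositive, so $L(X)$ is not Hurwitz. Thus $w$ is not realizable by scalar agents, and the word ``even'' cannot be removed from our theorems.
\end{example}

\section{CONCLUSIONS}

The inverse problem for linear consensus functions has been solved for networks whose agents carry a sufficiently large even number of instances. The solution follows from a description of the spectra attainable by linear pencils at large matrices. For weighted averages with nonzero coefficients, directed cycles are exceptional, and on every other strongly connected graph only two trace obstructions remain. The problem for a prescribed multiplicity is still open. We have bounded the required multiplicity only for almost all weighted averages, and we have not bounded the gains or the transients.

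\section{APPENDIX: ALGEBRAIC AND GRAPH PRELIMINARIES}

{\bf (A1)} {\it Burnside's theorem and the density theorem} \cite{La}. The coefficients of an irreducible complex pencil generate, together with $I$, the full matrix algebra. For the direct sum of two nonsimilar irreducible pencils, they generate the product of the two full matrix algebras.

\medskip\noindent
{\bf (A2)} {\it Dominant maps.} Suppose that a regular map between smooth irreducible complex varieties has surjective derivative at one point. By Chevalley's theorem, its image contains a nonempty Zariski open set. The image is therefore dense in the usual topology.

\medskip\noindent
{\bf (A3)} {\it Invertible values} \cite{DM}. If a complex pencil of order $\nu$ has an invertible value at some size, then it has one at every size $h\ge\max(1,\nu-1)$.

\medskip\noindent
{\bf (A4)} {\it Eigenvalue perturbation} \cite{Ka}. Let a matrix have simple eigenvalues, with spectral projections $P_\lambda$. After a small perturbation $\Delta$, the eigenvalue $\lambda$ becomes the holomorphic function
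\[
\lambda+\tr(P_\lambda\Delta)+\sum_{\mu\ne\lambda}\frac{\tr(P_\lambda\Delta P_\mu\Delta)}{\lambda-\mu}+O(\|\Delta\|^3).
\]

\medskip\noindent
{\bf (A5)} {\it Circulations.} A circulation is a real function on the arcs whose inflow equals its outflow at every vertex. On a strongly connected graph, every circulation is a linear combination of directed cycles. Indeed, adding cycles makes it nonnegative, and a nonnegative circulation decomposes into cycles.

\begin{thebibliography}{99}
\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, {\it IEEE Trans. Automat. Control} 49 (2004), 1520--1533.
\bibitem{W} L. Wang, H. Shi, F. Xiao and A. Wang, Algebraic characterizations of consensus problems for networked dynamic systems, arXiv:math/0502339, 2005.
\bibitem{CBB} X. Chen, M.-A. Belabbas and T. Ba\c{s}ar, Consensus with linear objective maps, arXiv:1502.01074, 2015.
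\bibitem{SH} S. Sundaram and C. N. Hadjicostis, Distributed function calculation and consensus using linear iterative strategies, {\it IEEE J. Sel. Areas Commun.} 26 (2008), 650--660.
\bibitem{Tr} M. H. Trinh, C. V. Nguyen, Y.-H. Lim and H.-S. Ahn, Matrix-weighted consensus and its applications, {\it Automatica} 89 (2018), 415--419.
\bibitem{BT} V. Blondel and J. N. Tsitsiklis, NP-hardness of some linear control design problems, {\it SIAM J. Control Optim.} 35 (1997), 2118--2127.
\bibitem{FF} M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, {\it Proc. Cambridge Philos. Soc.} 54 (1958), 417--425.
\bibitem{F} S. Friedland, Inverse eigenvalue problems, {\it Linear Algebra Appl.} 17 (1977), 15--51.
\bibitem{HRW} W. Helton, J. Rosenthal and X. Wang, Matrix extensions and eigenvalue completions, the generic case, {\it Trans. Amer. Math. Soc.} 349 (1997), 3401--3408.
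\bibitem{HKV} J. W. Helton, I. Klep and J. Vol\v{c}i\v{c}, Geometry of free loci and factorization of noncommutative polynomials, {\it Adv. Math.} 331 (2018), 589--626.
\bibitem{KV} I. Klep and J. Vol\v{c}i\v{c}, Free loci of matrix pencils and domains of noncommutative rational functions, {\it Comment. Math. Helv.} 92 (2017), 105--130.
\bibitem{KS} I. Klep and \v{S}. \v{S}penko, A tracial Nullstellensatz, preprint, 2014.
\bibitem{La} S. Lang, {\it Algebra}, 3rd ed., Springer, 2002, Chapter XVII.
\bibitem{DM} H. Derksen and V. Makam, Polynomial degree bounds for matrix semi-invariants, {\it Adv. Math.} 310 (2017), 44--63.
\bibitem{Ka} T. Kato, {\it Perturbation Theory for Linear Operators}, Springer, 1966, Chapter II.
\end{thebibliography}

\end{document}
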